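\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Leff}{\Lambda_{\mathrm{eff}}}
\newcommand{\LSD}{\Lambda_{\mathrm{SD}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{On the minimax choice of predictions for\\ prediction-powered quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which predictions should be supplied to prediction-powered quantile regression. Suppose that the predictive distribution of each outcome is compressed into $m$ numbers, and that a fraction $\nu$ of the data is labeled. We show that every continuous compression inflates the worst-case asymptotic variance by a factor of at least $\sec^2\{(\arccos\sqrt\nu)/(m+1)\}$, however the numbers are post-processed. The convolution smoothed score-debiasing estimator attains this bound exactly, using $m$ predicted quantiles with closed-form levels and weights. In particular, the minimax single prediction for the $\tau$-th regression quantile is the predictive quantile at level $(1/2+\tau\sqrt\nu)/(1+\sqrt\nu)$. For $\tau=0.9$ and abundant unlabeled data, calibrating at level $\tau$ can cost a factor of $10$, whereas the median costs at most $2$ and the two quartiles at most $4/3$. We also find the minimax quantile levels for a fixed bandwidth. They serve all convex residual losses at once, and $m+1$ of them do as well as any continuous compression into $m$ numbers.
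\end{abstract}

\section{Introduction}

Quantile regression \citep{KB} describes how covariates act on different parts of an outcome distribution. When outcomes are expensive and predictions of them are cheap, its precision can be improved by prediction-powered inference \citep{Ang}. Building on the convolution smoothing of \citet{FGH} and \citet{HPTZ}, \citet{TDH} develop two such estimators for a possibly misspecified linear model: the score-debiasing convolution smoothed estimator (SD-CSE), and a smoothed version (PTD-CSE) of the predict-then-debias estimator studied by \citet{Klu}. In their housing data, the raw prediction is too low to be used reliably at upper quantiles. They therefore calibrate it by a quantile regression at the target level $\tau$, a step that they describe as heuristic.

That step raises a question which does not arise for least squares, where the conditional mean is the efficient prediction. The quantile regression score turns any point prediction into an indicator, while the efficient augmentation of \citet{RRZ} requires a conditional probability. Some efficiency is thus lost even when the prediction model is correct. How much must be lost, and which prediction loses least? In particular, is $\tau$ the right level at which to calibrate?

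Existing work mostly takes the predictions as given and optimizes their use. \citet{YSW} derive optimal weights for smoothed quantile regression with several predictions. \citet{JLZ} and \citet{XWS} attain the efficiency bound for a given prediction by estimating the conditional mean of the score, and \citet{vdL} study isotonic calibration for means. Closest to our question, \citet{ZZH} show that retaining a whole predictive distribution can be more efficient than the best use of a point summary of it. To our knowledge, neither the worst-case size of this gap nor the summary that minimizes it has been determined.

We determine both. First, we compute the exact worst-case inefficiency of any set of predicted quantiles (Proposition~\ref{prop:levels}). Second, we find the minimax value over \emph{all} continuous $m$-dimensional summaries, including moments and learned embeddings, and show that an SD-CSE with nonrandom scalar weights attains it (Theorem~\ref{thm:minimax}). This holds for every $m$, every $\tau$ and every labeled fraction. Third, we solve the problem of choosing levels when the bandwidth does not vanish (Theorem~\ref{thm:all}). The solution is different, and its guarantee extends to least squares, Huber regression and every other convex loss of the residual.

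On the technical side, we draw on several classical ideas. With one prediction and a negligible labeled fraction, our upper bounds reduce to the mean--median inequality of \citet{HS}. Cauchy--Schwarz bounds for combinations of quantiles go back to \citet{Mor}, and optimal quadrature for bounded monotone functions to \citet{Kie}; here the error is measured in standard deviations, and both nodes and weights are optimized. Antipodal arguments against continuous encoders are standard in approximation theory \citep{DHM}. We use the topological Radon theorem of \citet{BB}, together with a change of scale under which it gives the exact constant.

Section~\ref{sec:model} defines the estimators and the criterion, Section~\ref{sec:theory} states the results, and Section~\ref{sec:num} evaluates the constants. Section~\ref{sec:con} concludes, and the appendix contains the proofs.

\section{Model and estimators}\label{sec:model}

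Let $Y\in\R$ be the outcome, $X\in\R^p$ the covariates, and $Z$ the auxiliary information, which may be unstructured data or simply a raw prediction. We observe $n$ copies of $(Y,X,Z)\sim P$ and $N$ further copies of $(X,Z)$, all independent, with $n/(n+N)\to\nu\in[0,1)$. Averages over the two samples are denoted by $\mathbb P_n$ and $\mathbb P_N$. For a fixed $\tau\in(0,1)$, the target $\beta_0$ solves
\begin{equation}\label{eq:target}
\E[Xg(X^\top\beta_0-Y)]=0,
\end{equation}
where $g(v):=\I(v>0)-\tau$ until Section~\ref{sec:fixed}. The conditional quantile of $Y$ given $X$ need not be linear.

\subsection{SD-CSE with several predictions}

Let $\hat Y_1,\dots,\hat Y_m$ be functions of $(X,Z)$. Put $g_h(v):=\mathcal K(v/h)-\tau$, where $\mathcal K$ is the distribution function of a kernel. Following \citet{TDH} and \citet{YSW}, the SD-CSE $\hat\beta$ is any root of
\begin{equation}\label{eq:score}
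\hat\Psi(\beta):=\mathbb P_n Xg_{h_n}(X^\top\beta-Y)-\sum_{k=1}^m\hat W_k(\mathbb P_n-\mathbb P_N)Xg_{h_n}(X^\top\beta-\hat Y_k),
\end{equation}
where the $\hat W_k$ are $p\times p$ matrices. We say that $\hat Y_k$ has \emph{level in} $[t^-,t^+]$ if, almost surely,
\[
P(Y\le\hat Y_k\mid X,Z)\ge t^-\quad\text{and}\quad P(Y<\hat Y_k\mid X,Z)\le t^+.
\]
For $t^-=t^+=t$, this says that $\hat Y_k$ is a $t$-quantile of the predictive distribution $F_{Y|X,Z}$.

\subsection{Summaries and their inefficiency}

Write $\psi_0:=Xg(X^\top\beta_0-Y)$, and let $\mu$ and $\sigma^2$ be the conditional mean and variance of $g(X^\top\beta_0-Y)$ given $(X,Z)$. An estimator whose score is augmented by $-(\mathbb P_n-\mathbb P_N)A$, for a function $A$ of $(X,Z)$, has asymptotic covariance $H^{-1}\Lambda(A)H^{-1}$. Here $H$ is the Jacobian of \eqref{eq:target}, and completing the square gives
\begin{equation}\label{eq:Lambda}
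\Lambda(A):=\Var(\psi_0-A)+\frac{\nu}{1-\nu}\Var(A)
=\Leff+(1-\nu)\Var\Big(\mu X-\frac{A}{1-\nu}\Big),
\end{equation}
where
\[
\Leff:=\E[(\sigma^2+\nu\mu^2)XX^\top].
\]
Thus $\Leff$ is the best that can be done with the entire predictive distribution. The SD-CSE with limiting weights $W=(W_1,\dots,W_m)$ corresponds to
\[
\LSD(W):=\Lambda\Big(\sum_{k=1}^mW_kXg(X^\top\beta_0-\hat Y_k)\Big).
\]

An \emph{$m$-summary} is a map $T$ from distributions on $\R$ to $\R^m$, whose domain includes the finite normal mixtures. It may depend on $\tau$ and $\nu$, but not on $P$. We also write $T$ for the random vector $T(F_{Y|X,Z})$. By \eqref{eq:Lambda}, the smallest $\Lambda(A)$ over all functions $A$ of $(X,T)$ is
\begin{equation}\label{eq:LT}
\Lambda_T:=\Leff+(1-\nu)\E[\Var(\mu\mid X,T)XX^\top].
\end{equation}
This gives the semiparametric efficiency bound when the joint law of $(Y,X,T)$ is unrestricted, that is, when validity may not rely on the predictions being right \citep{RRZ,XWS,JLZ}. In particular, it bounds from below the covariances of the SD-CSE, the PTD-CSE, their fixed-weight ensembles, and any recalibration based on $(X,T)$.

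We call $T$ \emph{continuous} if, for every finite list of normal laws $G_i$, the value $T(\sum_i\alpha_iG_i)$ is continuous in the mixing weights. Quantiles, moments, expectiles and probabilities of fixed intervals have this property. So does any continuous function of finitely many of them, such as a neural network. Some restriction of this kind is needed, because a merely measurable map can encode a distribution in one real number.

Our criterion is the inefficiency
\[
R(\Lambda):=\inf\{C\ge1:\Lambda\preceq C\Leff\},
\]
where $\preceq$ is the positive semi-definite order. It is the largest ratio of asymptotic variance to efficient variance over all linear combinations of the coefficients. Ignoring the predictions gives $R(\Lambda(0))\le1/\nu$.

\section{Asymptotic properties}\label{sec:theory}

We first treat a vanishing bandwidth, for which the target is the usual regression quantile, and then a fixed bandwidth.

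\subsection{Vanishing bandwidth: minimax theory}

\begin{assumption}\label{as:P}
$\E\|X\|^2<\infty$. The conditional density $f_{Y|X}$ exists and is bounded and Lipschitz, uniformly in $X$. Equation \eqref{eq:target} has a solution $\beta_0$, and $H=\E[f_{Y|X}(X^\top\beta_0)XX^\top]$ is positive definite.
\end{assumption}

\begin{assumption}\label{as:K}
The kernel is a symmetric probability density with a finite second moment, and $0<h_n=o(n^{-1/4})$.
\end{assumption}

\begin{assumption}\label{as:cal}
The predictions used in \eqref{eq:score} are $D^\top\hat\eta_k$, where $D$ is a finite-dimensional function of $(X,Z)$ and $\hat\eta_k\to_p\eta_k$. Their limits, again denoted by $\hat Y_k:=D^\top\eta_k$, satisfy $P(\hat Y_k=X^\top\beta_0)=0$.
\end{assumption}

Assumptions~\ref{as:P} and~\ref{as:K} are implied by those of \citet{TDH}. Assumption~\ref{as:cal} covers pre-trained predictions, by letting $D$ list them. It also covers calibration by linear quantile regression on the labeled sample. As a preliminary step, we record a version of Propositions 3.2 and E.1 of \citet{TDH} for several predictions; see also Theorem~1 of \citet{YSW}.

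\begin{proposition}\label{prop:normal}
Under Assumptions~\ref{as:P}--\ref{as:cal}, suppose that $\hat W_k\to_pW_k$ for each $k$. Then $\hat\Psi$ has a root with probability tending to one, and any sequence of roots satisfies
$\sqrt n(\hat\beta-\beta_0)\to_dN(0,H^{-1}\LSD(W)H^{-1})$.
\end{proposition}

This limit requires no accuracy of the predictions. Their levels matter only for efficiency, and they do so through the increasing function
\begin{equation}\label{eq:theta}
\theta(u):=\frac{\sqrt{1-\nu}}2\int_0^u\frac{dv}{\sqrt{q(v)}},\qquad q(u):=u(1-u)+\nu(u-\tau)^2,\qquad 0\le u\le1.
\end{equation}
For $\nu=0$ this is the variance-stabilizing transformation $\arcsin\sqrt u$. In general its shape depends on $\tau$, but its range does not: by Lemma~\ref{lem:circle},
\[
\theta(1)=\Theta:=\arccos\sqrt\nu.
\]
Let $\mathcal P$ be the set of all laws, with any $p$, that satisfy Assumption~\ref{as:P}.

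\begin{proposition}\label{prop:levels}
Let $0=t_0<t_1<\dots<t_m<t_{m+1}=1$, let $T=(\hat Y_1,\dots,\hat Y_m)$ consist of predictive quantiles at levels $t_1,\dots,t_m$, and put
\[
C(t):=\max_{0\le j\le m}\sec^2\{\theta(t_{j+1})-\theta(t_j)\}.
\]
\begin{enumerate}
\item[(a)] There are scalars $w_k$, depending only on $(t,\tau,\nu)$, such that $W_k=w_kI_p$ gives $\LSD(W)\preceq C(t)\Leff$ for every $P\in\mathcal P$.

More generally, let $\hat Y_1\le\dots\le\hat Y_m$ have levels in intervals $[t_k^-,t_k^+]\subset(0,1)$ containing $t_k$. Then the same holds, for weights depending on these intervals, with the constant $\max_j\sec^2\{\theta(t_{j+1}^+)-\theta(t_j^-)\}$, where $t_0^-:=0$ and $t_{m+1}^+:=1$.
\item[(b)] $\sup_{P\in\mathcal P}R(\Lambda_T)=C(t)$.
\item[(c)] The supremum of $\inf_WR(\LSD(W))$ equals $C(t)$ even over those $P\in\mathcal P$ for which $Y=Z+\varepsilon$, with $\varepsilon$ standard normal and independent of $(X,Z)$.
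\end{enumerate}
\end{proposition}

By part (b), neither optimal weight matrices nor nonparametric recalibration can improve on the worst case of the fixed weights in part (a). Part (c) applies to the calibration step of \citet{TDH}, which is correctly specified in that model. Taking $m=1$ and $t_1=\tau$, Lemma~\ref{lem:circle} gives its worst-case inefficiency as
\begin{equation}\label{eq:attau}
1+\frac{1-\nu}{\big\{\sqrt\nu+\sqrt{\tau_*/(1-\tau_*)}\big\}^2},\qquad\tau_*:=\min(\tau,1-\tau),
\end{equation}
which equals $1/\tau_*$ when $\nu=0$.

The second half of part (a) shows that a bounded loss does not require consistent estimation of any nuisance function. For instance, the mean of a log-concave law has level in $[1/e,1-1/e]$ \citep{LV}. Hence the conditional mean loses at most a factor $e$ when the predictive distributions are log-concave.

We now optimize over all summaries.

\begin{theorem}\label{thm:minimax}
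Let $m\ge1$, $\tau\in(0,1)$, $\nu\in[0,1)$ and $\phi:=\Theta/(m+1)$. Then
\[
\min_{T}\ \sup_{P\in\mathcal P}R(\Lambda_T)=\sec^2\phi,
\]
where the minimum is over all continuous $m$-summaries and the supremum is over the laws for which $T$ is defined. The minimum is attained by the predictive quantiles at levels
\begin{equation}\label{eq:tstar}
t_k^*=\theta^{-1}(k\phi)=\frac{\sin^2(k\phi)+2\tau\sqrt\nu\,\sin(k\phi)\sin(\Theta-k\phi)}{1-\nu},\qquad k=1,\dots,m,
\end{equation}
and by no other set of $m$ levels. With these predictions, the weights
\begin{equation}\label{eq:wstar}
W_k=2\tan\phi\,\sqrt{(1-\nu)q(t_k^*)}\;I_p
\end{equation}
give $\LSD(W)\preceq\sec^2\phi\;\Leff$ for every $P\in\mathcal P$.
\end{theorem}

For a single prediction, the level, the weight and the minimax value are
\begin{equation}\label{eq:one}
t_1^*=\frac{1/2+\tau\sqrt\nu}{1+\sqrt\nu},\qquad W_1=(1-\sqrt\nu)I_p,\qquad\sec^2\phi=\frac2{1+\sqrt\nu}.
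\end{equation}
The minimax level is therefore at least as close to $1/2$ as to $\tau$. Because no weight matrix is estimated, the near-singularity that led \citet{TDH} to calibrate does not arise.

For $\nu=0$ the levels are $\sin^2\{k\pi/(2m+2)\}$ and do not involve $\tau$. Since $\theta'(u)$ is largest at $\nu=0$, this one set of predictions guarantees the factor $\sec^2\{\pi/(2m+2)\}$ for every $\tau$ and $\nu$. Its excess over one is of order $m^{-2}$. The equally spaced levels $(k-1/2)/m$, familiar from ensemble forecasting \citep{Bro}, have excess at least $1/(2m-1)$ when $\nu=0$. In the same case, four minimax quantiles have a better guarantee than the nine deciles. The conditional mean, alone or together with the conditional variance, has worst-case inefficiency $1/\nu$, the same as using no predictions; see the end of the proof of Theorem~\ref{thm:minimax}.

\subsection{Fixed bandwidth: minimax theory}\label{sec:fixed}

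If the bandwidth is not small relative to the prediction errors, the smoothed score no longer acts as an indicator. We model this by holding the score fixed. Let $\mathcal G$ be the set of bounded nondecreasing functions $g$ with a bounded continuous derivative and $g(-\infty)<0<g(\infty)$. It contains $g_h$ for every $h>0$ and every bounded continuous kernel.

For $g\in\mathcal G$, let $\mathcal P_g$ consist of the laws with $\E\|X\|^2<\infty$ for which \eqref{eq:target} has a solution $\beta_0$ and $H=\E[g'(X^\top\beta_0-Y)XX^\top]$ is positive definite. For $g=g_h$, the target is thus the smoothed regression quantile. The definitions of Section~\ref{sec:model} are unchanged, and Proposition~\ref{prop:normal} holds on $\mathcal P_g$ with $g$ in place of $g_{h_n}$.

The answer is given by a convex program. For $\omega\in[0,\infty)^m$, set $\omega_0=\omega_{m+1}=0$ and
\begin{equation}\label{eq:lambda}
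d_j(\omega):=\sqrt{\frac{\omega_j^2+\omega_{j+1}^2}2},\qquad
\lambda_m:=\min_{\omega_1+\dots+\omega_m=1}\ \sum_{j=0}^md_j(\omega).
\end{equation}
By convexity there is a minimizer $\omega^\circ$ with $\omega^\circ_k=\omega^\circ_{m+1-k}$. Define
\begin{equation}\label{eq:tcirc}
t_k^\circ:=\frac1{\lambda_m}\sum_{j<k}d_j(\omega^\circ),\qquad c_m:=\sqrt{\lambda_m^2-1},\qquad\Gamma_m:=\frac{1+c_m^2}{1+\nu c_m^2}.
\end{equation}

\begin{theorem}\label{thm:all}
Let $m\ge1$ and $\nu\in[0,1)$.
\begin{enumerate}
\item[(a)] The predictive quantiles at levels $t_k^\circ$, with $W_k=(1-\nu)(1+\nu c_m^2)^{-1}\omega_k^\circ I_p$, give $\LSD(W)\preceq\Gamma_m\Leff$. This holds for every nondecreasing $g$ and every law satisfying \eqref{eq:target} and $\E\|\psi_0\|^2<\infty$.
\item[(b)] Fix any $g\in\mathcal G$ with $g'>0$. If $T$ consists of predictive quantiles at any $m$ levels, then $\sup_{P\in\mathcal P_g}R(\Lambda_T)\ge\Gamma_m$.
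\item[(c)] Every continuous $m$-summary satisfies $\sup_{g\in\mathcal G}\sup_{P\in\mathcal P_g}R(\Lambda_T)\ge\Gamma_{m+1}$.
\item[(d)] $mc_m\to\pi$, and hence $\Gamma_m=1+\{(1-\nu)\pi^2+o(1)\}/m^2$.
\end{enumerate}
\end{theorem}

By parts (a) and (b), the levels $t^\circ$ are minimax among quantile summaries for the Gaussian kernel at every fixed bandwidth. They depend on none of $h$, $\tau$ and $\nu$. By parts (a) and (c), a provider who does not know which loss will be used can release $m+1$ quantiles and match the worst-case guarantee of any continuous $m$-summary. The first three solutions are as follows.
\[
\begin{array}{c|ccc}
m&t^\circ&\omega^\circ&1+c_m^2\\\hline
1&1/2&1&2\\
2&(1-1/\sqrt2,\ 1/\sqrt2)&(1/2,\ 1/2)&(3+2\sqrt2)/4\\
3&(3/16,\ 1/2,\ 13/16)&(0.3,\ 0.4,\ 0.3)&32/25
\end{array}
\]
The weights in the last row also occur, at other levels, in the location estimator of \citet{Gas}.

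\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} evaluates the formulas of Section~\ref{sec:theory} at $\tau=0.9$. We take $\nu=0$ and $\nu=775/21007$, the labeled fraction in the housing data of \citet{TDH}. The entries are worst-case asymptotic ratios, not estimates from those data.

\begin{table}[ht]
\centering
\caption{Worst-case inefficiency at $\tau=0.9$ with a vanishing bandwidth}\label{tab}
\begin{tabular}{llrlr}
\hline
&\multicolumn{2}{c}{$\nu=0$}&\multicolumn{2}{c}{$\nu=775/21007$}\\
Predictions&Levels&Ratio&Levels&Ratio\\\hline
None, or mean and variance&&$\infty$&&27.11\\
Calibrated at $\tau$&0.9&10.00&0.9&4.49\\
Median&0.5&2.00&0.5&1.87\\
Minimax, $m=1$&0.5&2.00&0.564&1.68\\
Minimax, $m=2$&0.25, 0.75&1.33&0.330, 0.782&1.24\\
Minimax, $m=3$&0.146, 0.5, 0.854&1.17&0.222, 0.564, 0.870&1.13\\\hline
\end{tabular}
\end{table}

The level also matters away from the least favorable laws. Let $X=1$, $\nu=0$ and $Y=Z+\delta\varepsilon$, with $Z$ and $\varepsilon$ independent standard normal, and use one prediction at level $t$. Let $f_\tau:=\Phi'(\Phi^{-1}(\tau))$ and $\delta\to0$. By dominated convergence, the indicators $\I(Y<\beta_0)$ and $\I(\hat Y_1<\beta_0)$ differ with probability $\delta f_\tau\E|\varepsilon-\Phi^{-1}(t)|+o(\delta)$. This probability equals $\min_W\LSD(W)$ up to $O(\delta^2)$. Similarly, $\Leff=\delta f_\tau\int\Phi(1-\Phi)+o(\delta)$. The inefficiency of the optimally weighted SD-CSE therefore tends to $\sqrt\pi\,\E|\varepsilon-\Phi^{-1}(t)|$, whatever the value of $\tau$. This is $2.44$ at $t=0.9$ and $1.41$ at $t=0.5$.

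A minimax level need not be best for a particular law. However, one may add other predictions to the minimax ones and optimize the weight matrices, which preserves the asymptotic guarantee.

\section{Conclusion}\label{sec:con}

We have found the exact cost of replacing a predictive distribution by $m$ numbers in prediction-powered quantile regression. A few quantiles at explicit levels, entered into the SD-CSE with explicit weights, incur the smallest possible worst-case loss.

Two questions remain open. When the loss function is also chosen adversarially, Theorem~\ref{thm:all} places the minimax value over continuous summaries in $[\Gamma_{m+1},\Gamma_m]$, which determines it only asymptotically. In addition, our least favorable laws are in general misspecified. For $\nu=0$ this is inessential in Theorem~\ref{thm:minimax}, whose constant is sharp already for a marginal quantile (see the remark after Lemma~\ref{lem:pair}). For $\nu>0$, correct specification might permit a smaller constant.

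\appendix
\section*{Appendix}

We write $s:=\sqrt{1-\nu}$, $\mathbb G_n:=\sqrt n(\mathbb P_n-P)$ and $\mathbb G_N:=\sqrt N(\mathbb P_N-P)$. All upper bounds use the following consequence of \eqref{eq:Lambda}: for a scalar function $a$ of $(X,Z)$,
\begin{equation}\label{eq:pointwise}
s^2(\mu-a)^2\le(C-1)(\sigma^2+\nu\mu^2)\ \text{ a.s.}\quad\Longrightarrow\quad\Lambda(s^2aX)\preceq C\Leff.
\end{equation}
The lower bounds for general summaries use the topological Radon theorem \citep{BB}: \emph{every continuous map from the simplex of probability vectors on $\{0,\dots,m+1\}$ to $\R^m$ takes the same value at two vectors with disjoint supports.} Consequently, for a continuous $m$-summary $T$ and any $\delta>0$, there are probability vectors $\alpha,\alpha'$ such that
\begin{equation}\label{eq:radon}
\alpha_i\alpha_i'=0\text{ for all }i,\qquad T(F_{\alpha,\delta})=T(F_{\alpha',\delta}),\qquad\text{where }F_{\alpha,\delta}:=\sum_{i=0}^{m+1}\alpha_iN(i,\delta^2).
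\end{equation}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
\underline{$(i)$ existence and rate.}
Consider the coordinates of $xg_h(x^\top\beta-y)$ and $xg_h(x^\top\beta-d^\top\eta)$, indexed by $\beta$, $\eta$ and $h>0$. Each is a fixed function times a fixed monotone transform of an element of a finite-dimensional vector space. These classes are VC-subgraph \citep[Lemmas 2.6.15 and 2.6.18]{VW}. They are continuous in their indices and have the square-integrable envelope $\|x\|$, so they are Donsker. They remain so when the finitely many unsmoothed scores at $\beta_0$ are added.

Let $\Psi(\beta):=\E[Xg(X^\top\beta-Y)]$. By the symmetry of the kernel and the Lipschitz condition,
\[
\E[Xg_h(X^\top\beta-Y)]-\Psi(\beta)=\E\Big[X\int\{F_{Y|X}(X^\top\beta-hv)-F_{Y|X}(X^\top\beta)\}\,d\mathcal K(v)\Big]=O(h^2)
\]
uniformly in $\beta$. The population means in the augmentation cancel for every $\eta$. Hence, uniformly in $\beta$,
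\begin{equation}\label{eq:expand}
\begin{split}
\sqrt n\{\hat\Psi(\beta)-\Psi(\beta)\}={}&\mathbb G_nXg_{h_n}(X^\top\beta-Y)\\
&-\sum_k\hat W_k\big(\mathbb G_n-\sqrt{n/N}\,\mathbb G_N\big)Xg_{h_n}(X^\top\beta-D^\top\eta)\big|_{\eta=\hat\eta_k}+o(1),
\end{split}
\end{equation}
and so $\sup_\beta\|\hat\Psi(\beta)-\Psi(\beta)\|=O_p(n^{-1/2})$.

The derivative of $\Psi$ is continuous and positive semi-definite, and equals $H$ at $\beta_0$. Thus there is $c>0$ with $v^\top\Psi(\beta_0+rv)\ge c\min(r,1)$ for all unit vectors $v$ and $r\ge0$. With probability tending to one, $v^\top\hat\Psi(\beta_0+v)>0$ for all unit $v$, and Brouwer's theorem then provides a root. The same inequality shows that every root is within $O_p(n^{-1/2})$ of $\beta_0$.

\underline{$(ii)$ normality.}
As $(\beta,\eta,h)\to(\beta_0,\eta_k,0)$, the functions in \eqref{eq:expand} converge in $L_2(P)$ to $\psi_0$ and $Xg(X^\top\beta_0-\hat Y_k)$. This follows from dominated convergence, because neither $Y$ nor $\hat Y_k$ equals $X^\top\beta_0$ with positive probability. Put $A:=\sum_kW_kXg(X^\top\beta_0-\hat Y_k)$. Asymptotic equicontinuity and the differentiability of $\Psi$ give
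\[
-H\sqrt n(\hat\beta-\beta_0)=\mathbb G_n(\psi_0-A)+\sqrt{n/N}\,\mathbb G_NA+o_p(1).
\]
The result follows from the independence of the samples. For a fixed $g\in\mathcal G$ and $P\in\mathcal P_g$, the argument is the same, with no bias term and no need to exclude ties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
\underline{$(a)$ upper bound.}
We prove the general version. Put $l_j:=t_j^-$, $r_j:=t_{j+1}^+$ and $\phi:=\max_j\{\theta(r_j)-\theta(l_j)\}<\Theta$. The function $b(u):=s^{-1}\tan\phi\,\sqrt{q(u)}$ is concave on $[0,1]$, and Lemma~\ref{lem:circle} gives
\begin{equation}\label{eq:cover}
r_j-l_j\le b(l_j)+b(r_j),\qquad j=0,\dots,m.
\end{equation}
With $\zeta:=s^{-1}\sqrt\nu\tan\phi\in[0,1]$, we have $b(0)=\tau\zeta$ and $b(1)=(1-\tau)\zeta$. Set $a_0:=b(0)$ and $a_m:=1-b(1)$. For $0<j<m$, use \eqref{eq:cover} to choose $a_j\in[l_j,r_j]$ with $a_j-l_j\le b(l_j)$ and $r_j-a_j\le b(r_j)$. We claim that
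\begin{equation}\label{eq:cell}
|u-a_j|\le b(u)\qquad\text{for all }u\in[l_j,r_j],\quad j=0,\dots,m.
\end{equation}
By concavity, the points $u\in[0,1]$ satisfying this inequality form an interval, which contains $a_j$. For $0<j<m$ it contains $l_j$ and $r_j$ by construction. For $j=0$ it contains $0$, and hence contains $r_0$ if $r_0\le a_0$; if $r_0>a_0$, it contains $r_0$ by \eqref{eq:cover}. The case $j=m$ is symmetric.

Take $w_k:=s^2(a_k-a_{k-1})$, and let $J$ be the number of predictions below $X^\top\beta_0$. The predictions are ordered, and $a_0+\tau(a_m-a_0)=\tau$. Therefore
\[
\sum_kw_kg(X^\top\beta_0-\hat Y_k)=s^2\{a_J-a_0-\tau(a_m-a_0)\}=s^2(a_J-\tau).
\]
Let $U:=P(Y<X^\top\beta_0\mid X,Z)$, so that $\mu=U-\tau$ and $\sigma^2+\nu\mu^2=q(U)$. We have $\hat Y_J<X^\top\beta_0\le\hat Y_{J+1}$, with $\hat Y_0:=-\infty$ and $\hat Y_{m+1}:=\infty$, so the level conditions give $U\in[l_J,r_J]$. By \eqref{eq:cell}, $s^2(U-a_J)^2\le\tan^2\phi\;q(U)$. Now apply \eqref{eq:pointwise}.

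\underline{$(b)$ lower bound.}
Since $\Lambda_T\preceq\LSD(W)$, the supremum is at most $C(t)$. Conversely, fix $j$ and $t_j<u<v<t_{j+1}$. Let $L$ be a smooth increasing diffeomorphism of $[0,1]$ that maps $u$ to $v$ and is the identity outside a compact subset of $(t_j,t_{j+1})$. Then $F_1:=\Phi$ and $F_2:=L\circ\Phi$ have positive, bounded, Lipschitz densities and the same quantiles at $t_1,\dots,t_m$. At $y_0:=\Phi^{-1}(u)$ they take the values $u$ and $v$. Lemma~\ref{lem:pair} gives a law with $R(\Lambda_T)\ge\sec^2\{\theta(v)-\theta(u)\}$. Let $u\downarrow t_j$ and $v\uparrow t_{j+1}$.

\underline{$(c)$ the normal location model.}
Take instead $y_0=0$ and unit-variance normal laws with $F_1(0)=u$ and $F_2(0)=v$. The summary $T'(F):=(\I\{F^{-1}(t_k)<0\})_{k\le m}$ takes the same value at both. In the law given by Lemma~\ref{lem:pair}, $\beta_0=0$ and all three predictive distributions are unit-variance normal. Relabeling $Z$ by the predictive mean gives $Y=Z+\varepsilon$. Every SD augmentation is a function of $(X,T')$, so $\LSD(W)\succeq\Lambda_{T'}$ for all $W$, and we conclude as in (b).

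These examples can be taken to have no ties, as Assumption~\ref{as:cal} requires. Indeed, in the notation of Lemma~\ref{lem:pair}, the value of $U$ on the balancing stratum is $(\tau-\epsilon\bar u)/(1-\epsilon)$ for some $\bar u\in(u,v)$. It differs from every $t_k$ for all but finitely many $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\underline{$(i)$ attainment.}
The $m+1$ increments $\theta(t_{j+1})-\theta(t_j)$ sum to $\Theta$. Hence $C(t)\ge\sec^2\phi$, with equality exactly when $\theta(t_k)=k\phi$ for all $k$. Lemma~\ref{lem:circle} turns this into \eqref{eq:tstar}. For these levels \eqref{eq:cover} is an equality, so $a_j=t_j^*+b(t_j^*)=t_{j+1}^*-b(t_{j+1}^*)$. Thus $w_k=2s^2b(t_k^*)$, which is \eqref{eq:wstar}. Quantile summaries are continuous because normal mixtures have positive densities.

\underline{$(ii)$ lower bound for every continuous summary.}
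Fix $\delta>0$ and take $\alpha,\alpha'$ as in \eqref{eq:radon}. For $-1\le i\le m+1$, put
\[
u_i:=\sum_{j\le i}\alpha_j,\qquad u_i':=\sum_{j\le i}\alpha_j',\qquad\Delta_i:=\theta(u_i)-\theta(u_i').
\]
Both $\theta(u_i)$ and $\theta(u_i')$ increase from $0$ to $\Theta$. Since the supports are disjoint, at most one of them moves at each step. Using $\Delta_{-1}=\Delta_{m+1}=0$, we get
\[
2\Theta=\sum_{i=0}^{m+1}|\Delta_i-\Delta_{i-1}|\le2\sum_{i=0}^m|\Delta_i|.
\]
So $|\Delta_i|\ge\phi$ for some $0\le i\le m$. At $y_0:=i+1/2$, the values $F_{\alpha,\delta}(y_0)$ and $F_{\alpha',\delta}(y_0)$ are within $\Phi(-1/(2\delta))$ of $u_i$ and $u_i'$. By the uniform continuity of $\theta$,
\[
|\theta(F_{\alpha,\delta}(y_0))-\theta(F_{\alpha',\delta}(y_0))|\ge\phi-o(1)\qquad\text{as }\delta\to0.
\]
Lemma~\ref{lem:pair} now gives $\sup_PR(\Lambda_T)\ge\sec^2\phi$, which proves the theorem.

Finally, we verify the claim about the mean and variance. Let $F_1:=(1-\delta)N(1/\delta,1)+\delta N(-(1-\delta)/\delta^2,1)$, and let $F_2$ be its reflection about zero. Both have mean zero and the same variance, while $F_1(0)\to0$ and $F_2(0)\to1$ as $\delta\to0$. The bound in Lemma~\ref{lem:pair} therefore tends to $\sec^2\Theta=1/\nu$.
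\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\underline{$(a)$ upper bound.}
Given $(X,Z)$, the number $-g(X^\top\beta_0-\hat Y_k)$ is a $t_k^\circ$-quantile of $-g(X^\top\beta_0-Y)$. By Lemma~\ref{lem:dual}(a), $Q:=\sum_k\omega_k^\circ g(X^\top\beta_0-\hat Y_k)$ satisfies $|\mu-Q|\le c_m\sigma$. By the Cauchy--Schwarz inequality,
\[
\Big(\mu-\frac Q{1+\nu c_m^2}\Big)^2\le\frac{c_m^2(\sigma+\nu c_m|\mu|)^2}{(1+\nu c_m^2)^2}\le\frac{c_m^2}{1+\nu c_m^2}(\sigma^2+\nu\mu^2).
\]
Since $\Gamma_m-1=s^2c_m^2/(1+\nu c_m^2)$, the claim follows from \eqref{eq:pointwise}.

\underline{$(b)$ lower bound for quantiles.}
Let the levels be $0=t_0<t_1<\dots<t_{m+1}=1$, and take $z_0<\dots<z_{m+1}$ from Lemma~\ref{lem:dual}(b). Define nondecreasing functions on $(0,1)$ by $f_1:=z_j$ on $[t_j,t_{j+1})$ and $f_2:=z_{j+1}$ on $(t_j,t_{j+1}]$. They agree at $t_1,\dots,t_m$. For a uniform variable $V$, that lemma gives
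\[
\E f_2(V)-\E f_1(V)\ge c_m\{\sd f_1(V)+\sd f_2(V)\}>0.
\]
By Lemma~\ref{lem:shift}, after subtracting a common constant, the quantity $B$ in \eqref{eq:B} computed from $f_1(V)$ and $f_2(V)$ is at least $\Gamma_m$.

Approximate each $f_i$ in $L_2$ by a bounded, continuous, strictly increasing $\tilde f_i$ with the same values at $t_1,\dots,t_m$. This changes $B$ arbitrarily little. The function $\chi(y):=-g(-y)$ is continuous and strictly increasing, and $0$ is interior to its range. For a small $\gamma>0$, let $F_i$ be the law of $\chi^{-1}(\gamma\tilde f_i(V))$. These laws have the same, unique, quantiles at $t_1,\dots,t_m$. Under $F_i$, the score $g(-Y)$ is distributed as $-\gamma\tilde f_i(V)$. As $B$ is invariant under a common rescaling, Lemma~\ref{lem:pair} with $y_0=0$ proves the claim.

\underline{$(c)$ lower bound for every continuous summary.}
Take $\delta\to0$ along a sequence for which the vectors in \eqref{eq:radon} converge, say to $\bar\alpha$ and $\bar\alpha'$. The limits have disjoint supports. Let $I\sim\bar\alpha$ and $I'\sim\bar\alpha'$, and take $z_0<\dots<z_{m+2}$ from Lemma~\ref{lem:dual}(b) with $m+1$ in place of $m$. On $\{0,\dots,m+1\}$, define
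\[
(f_1(i),f_2(i)):=\begin{cases}(z_i,z_{i+1})&\text{if }\bar\alpha_i>0,\\(z_{i+1},z_i)&\text{otherwise.}\end{cases}
\]
Both functions are nondecreasing. Put $e_1:=\E f_1(I')-\E f_1(I)$, $e_2:=\E f_2(I)-\E f_2(I')$ and $S_k:=\sd f_k(I)+\sd f_k(I')$. Applying the lemma to $I$ and to $I'$ gives
\[
e_1+e_2=\E(z_{I+1}-z_I)+\E(z_{I'+1}-z_{I'})\ge c_{m+1}(S_1+S_2),
\]
and the left side is positive. Hence some $k$ satisfies both $e_k>0$ and $e_k\ge c_{m+1}S_k$. Shift this $f_k$ as in Lemma~\ref{lem:shift}, so that $B\ge\Gamma_{m+1}$ for the pair $f_k(I),f_k(I')$.

Extend $f_k$ to a smooth nondecreasing function $\chi$ on $\R$, whose derivative has compact support, with $\chi(-\infty)<0<\chi(\infty)$. Then $g(v):=-\chi(-v)$ belongs to $\mathcal G$. The two mixtures in \eqref{eq:radon} converge weakly to the laws of $I$ and $I'$, so the means and variances of $\chi$ converge. Apply Lemma~\ref{lem:pair} to these mixtures with $y_0=0$, and let $\delta\to0$.

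\underline{$(d)$ asymptotics.}
For all real $a$ and $b$, $2(a^2-ab+b^2)^2-a^4-b^4=(a-b)^4$, and so $\sqrt{(a^4+b^4)/2}\le a^2-ab+b^2$. Take $\omega_j=a_j^2$, where $a_j\propto\sin\{j\pi/(m+1)\}$ and $\sum_ja_j^2=1$. Then
\[
\lambda_m\le2-\sum_ja_ja_{j+1}=2-\cos\frac\pi{m+1}=1+\frac{\pi^2+o(1)}{2m^2}.
\]
For the reverse inequality, let $x_j^2+y_j^2=2$ for $j=0,\dots,m$. By the Cauchy--Schwarz inequality,
\[
\min_{1\le j\le m}(x_j+y_{j-1})\le\sum_{j=0}^m(\omega_j^\circ x_j+\omega_{j+1}^\circ y_j)\le2\lambda_m.
\]
Fix $0<\kappa<\pi$. Put $\xi_j:=(\kappa/m)\tan\{\kappa(j/m-1/2)\}$, $x_j:=\cos\xi_j+\sin\xi_j$ and $y_j:=\cos\xi_j-\sin\xi_j$. Uniformly in $j$, we have $\xi_j=O(m^{-1})$ and $\xi_j-\xi_{j-1}=\kappa^2/m^2+\xi_j^2+O(m^{-3})$. Therefore
\[
x_j+y_{j-1}=2-\xi_j^2+(\xi_j-\xi_{j-1})+O(m^{-3})=2+\kappa^2/m^2+O(m^{-3}).
\]
Letting $m\to\infty$ and then $\kappa\uparrow\pi$ shows that $m^2(\lambda_m-1)\to\pi^2/2$, which is the claim.
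\end{proof}

\section{Supporting Lemmas}

\begin{lemma}\label{lem:circle}
We have $\theta(1)=\Theta$. For $0\le u<v\le1$ with $q(u)+q(v)>0$,
\begin{equation}\label{eq:tan}
\frac{s(v-u)}{\sqrt{q(u)}+\sqrt{q(v)}}=\tan\{\theta(v)-\theta(u)\}.
\end{equation}
Moreover, $s^2u=\sin^2\theta(u)+2\tau\sqrt\nu\,\sin\theta(u)\sin\{\Theta-\theta(u)\}$.
\end{lemma}

\begin{proof}
Put $c:=(1-2\nu\tau)/(2s)$ and $r:=(c^2+\nu\tau^2)^{1/2}$. Then $(c-su)^2+q(u)=r^2$, so there is an angle $\vartheta(u)\in[0,\pi]$ with
\[
c-su=r\cos\vartheta(u),\qquad\sqrt{q(u)}=r\sin\vartheta(u).
\]
Differentiation gives $\vartheta'=s/\sqrt q$ on $(0,1)$, whence $\vartheta(u)=\vartheta(0)+2\theta(u)$. The identity $(\cos a-\cos b)/(\sin a+\sin b)=\tan\{(b-a)/2\}$ now yields \eqref{eq:tan}. For $\nu>0$, taking $(u,v)=(0,1)$ gives $\tan\theta(1)=s/\sqrt\nu$, so $\theta(1)=\Theta$. For $\nu=0$, $\theta(1)=\arcsin1=\Theta$. Finally, writing $\theta=\theta(u)$ and using $r\cos\vartheta(0)=c$ and $r\sin\vartheta(0)=\tau\sqrt\nu$, we obtain
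\[
su=c(1-\cos2\theta)+\tau\sqrt\nu\sin2\theta.
\]
Multiply by $s$ and use $s=\sin\Theta$ and $\sqrt\nu=\cos\Theta$.
\end{proof}

For two random variables with means $\mu_i$ and standard deviations $\sigma_i$, define
\begin{equation}\label{eq:B}
B:=1+\frac{s^2(\mu_1-\mu_2)^2}{(\rho_1+\rho_2)^2},\qquad\rho_i:=\sqrt{\sigma_i^2+\nu\mu_i^2},
\end{equation}
where a positive number divided by zero is $\infty$.

\begin{lemma}\label{lem:pair}
Let $T$ be any summary, let $T(F_1)=T(F_2)$, and let $y_0\in\R$. Compute $B$ from the distributions of $g(y_0-Y)$ under $F_1$ and $F_2$.
\begin{enumerate}
\item[(a)] If $g(v)=\I(v>0)-\tau$ and the $F_i$ have positive, bounded, Lipschitz densities, then some $P\in\mathcal P$ has $R(\Lambda_T)\ge B=\sec^2\{\theta(F_2(y_0))-\theta(F_1(y_0))\}$.
\item[(b)] If $g\in\mathcal G$, and $\rho_i>0$ and $\int g'(y_0-y)\,dF_i(y)>0$ for $i=1,2$, then some $P\in\mathcal P_g$ has $R(\Lambda_T)\ge B$.
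\end{enumerate}
In both cases $p=2$, $\beta_0=(y_0,0)^\top$, and the predictive distributions are $F_1$, $F_2$ and one unit-variance normal law.
\end{lemma}

\begin{proof}
Put $\varpi_1:=\rho_2/(\rho_1+\rho_2)$ and $\varpi_2:=1-\varpi_1$. Let $Z$ equal $0,1,2$ with probabilities $1-\epsilon,\epsilon\varpi_1,\epsilon\varpi_2$, and let $X=(1,S)^\top$. Given $Z=i\in\{1,2\}$, let $S$ be a fair random sign and let $Y\sim F_i$ independently. On the balancing stratum $Z=0$, let $S=0$ and $Y\sim N(a,1)$.

As $a$ varies, the mean of $g(y_0-Y)$ on this stratum takes every value in $(g(-\infty),g(\infty))$, an interval containing zero. For small $\epsilon>0$ we can therefore choose $a$ so that $\E g(y_0-Y)=0$. By the symmetry of $S$, $\beta_0=(y_0,0)^\top$ then solves \eqref{eq:target}, and $H$ is diagonal with positive diagonal entries. So $P$ belongs to the stated class.

On $\{S\ne0\}$, the pair $(X,T)$ carries no information about whether $Z=1$ or $Z=2$. Hence, by \eqref{eq:LT},
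\[
(\Leff)_{22}=\epsilon(\varpi_1\rho_1^2+\varpi_2\rho_2^2)=\epsilon\rho_1\rho_2,\qquad
(\Lambda_T-\Leff)_{22}=\epsilon s^2\varpi_1\varpi_2(\mu_1-\mu_2)^2.
\]
The variance ratio for the slope is thus $B$. In case (a), $\mu_i=F_i(y_0)-\tau$ and $\rho_i^2=q(F_i(y_0))$, and \eqref{eq:tan} evaluates $B$.
\end{proof}

\noindent\emph{Remark.} If $\nu=0$, the bound in case (a) can be approached with $X=1$. Keep the strata $Z=1,2$, with $\epsilon<\min(\tau,1-\tau)$, and divide the remaining mass between two strata with laws $N(y_0\pm a,1)$ so that $P(Y<y_0)=\tau$. As $a\to\infty$, $\Leff\to\epsilon\rho_1\rho_2$, while $\Lambda_T-\Leff\ge\epsilon\varpi_1\varpi_2(\mu_1-\mu_2)^2$.

\begin{lemma}\label{lem:shift}
Suppose that $d:=|\mu_1-\mu_2|>0$ and $d\ge c(\sigma_1+\sigma_2)$ for some $c>0$. After a suitable common constant is subtracted from the two variables, $B\ge(1+c^2)/(1+\nu c^2)$.
\end{lemma}

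\begin{proof}
Choose the constant between the two means so that $|\mu_i|=d\sigma_i/(\sigma_1+\sigma_2)$, or $|\mu_i|=d/2$ if both $\sigma_i$ vanish. Then $(\rho_1+\rho_2)^2=(\sigma_1+\sigma_2)^2+\nu d^2\le d^2(c^{-2}+\nu)$. Substitute this into \eqref{eq:B}.
\end{proof}

\begin{lemma}\label{lem:dual}
We have $\lambda_m>1$ and $0<t_1^\circ<\dots<t_m^\circ<1$. Furthermore:
\begin{enumerate}
\item[(a)] If $V$ has finite variance and $v_k$ is any $t_k^\circ$-quantile of $V$, then $|\E V-\sum_k\omega_k^\circ v_k|\le c_m\sd(V)$.
\item[(b)] There are $z_0<\dots<z_{m+1}$ such that every random index $I\in\{0,\dots,m\}$ satisfies
\[
\E(z_{I+1}-z_I)\ge c_m\{\sd(z_I)+\sd(z_{I+1})\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega:=\omega^\circ$, $d_j:=d_j(\omega)$, $\lambda:=\lambda_m$, and let $L$ be the objective in \eqref{eq:lambda}. We have $d_j\ge(\omega_j+\omega_{j+1})/2$, strictly whenever $\omega_j\ne\omega_{j+1}$, so $\lambda>1$. By homogeneity, $L(\omega')\ge\lambda\sum_k\omega_k'$ on $[0,\infty)^m$, with equality at $\omega$. Every right partial derivative of $L$ at $\omega$ is therefore at least $\lambda$.

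If some coordinate of $\omega$ vanished, there would be a vanishing coordinate next to a positive one. The right derivative in that coordinate would be at most $1/\sqrt2$, a contradiction. So $\omega_1,\dots,\omega_m$ and all the $d_j$ are positive, and every partial derivative equals $\lambda$. With $x_j:=\omega_j/d_j$ and $y_j:=\omega_{j+1}/d_j$, this gives
\begin{equation}\label{eq:kkt}
x_j^2+y_j^2=2\quad(0\le j\le m),\qquad x_j+y_{j-1}=2\lambda\quad(1\le j\le m).
\end{equation}

For (a), put $\delta_j:=d_j/\lambda=t_{j+1}^\circ-t_j^\circ$. The sums $\sum_{j=0}^m\omega_j^2/\delta_j$ and $\sum_{j=0}^m\omega_{j+1}^2/\delta_j$ add up to $2\lambda^2$ and are equal by symmetry, so each equals $\lambda^2$. Let $\bar v_j$ be the average of the quantile function of $V$ over $(t_j^\circ,t_{j+1}^\circ)$. Then $\bar v_{k-1}\le v_k\le\bar v_k$, $\sum_j\delta_j\bar v_j=\E V$, and $\sum_j\delta_j(\bar v_j-\E V)^2\le\Var(V)$. Consequently,
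\[
\sum_{k=1}^m\omega_kv_k-\E V\le\sum_{j=0}^m(\omega_j-\delta_j)(\bar v_j-\E V)\le\Big\{\sum_{j=0}^m\frac{(\omega_j-\delta_j)^2}{\delta_j}\Big\}^{1/2}\sd(V)=c_m\sd(V).
\]
The lower bound follows in the same way from $v_k\ge\bar v_{k-1}$, with $\omega_{j+1}$ in place of $\omega_j$.

For (b), set $z_0:=x_0$ and $z_{j+1}:=2\lambda-y_j$ for $0\le j\le m$. By \eqref{eq:kkt}, $z_j=x_j$ for $j\le m$, and $z_{j+1}-z_j=2\lambda-x_j-y_j\ge2\lambda-2>0$. Since $1+c_m^2=\lambda^2$, the Cauchy--Schwarz inequality gives
\[
\E x_I+c_m\sd(x_I)+\E y_I+c_m\sd(y_I)\le\lambda\big\{(\E x_I^2)^{1/2}+(\E y_I^2)^{1/2}\big\}\le2\lambda.
\]
As $\sd(x_I)=\sd(z_I)$ and $\sd(y_I)=\sd(z_{I+1})$, rearranging proves the claim.
\end{proof}

\end{document}
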